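# ON SYSTEMS OF SPLIT GENERALIZED MIXED EQUILIBRIUM PROBLEMS: A WORST-CASE BARRIER FOR AVERAGING SCHEMES WITH THREE OR MORE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether extrapolation is needed to accelerate resolvent methods for a consistent system of $m$ split monotone equilibrium constraints in Hilbert spaces. We consider all *averaging schemes*, namely methods built from convex combinations and self-adaptive resolvent steps with relaxation factors in $[0,2]$. They may have unlimited memory and parameters tuned to the problem. For $m\ge3$ we prove that their best worst-case residual after $n$ parallel rounds has order $n^{-1/2}$. Three linear subspaces suffice for the lower bound, and on them an extrapolating method attains order $n^{-1}$. Suppose that the linear operators are multiples of coisometries, the resolvent parameters are unrestricted (including the limiting projections), and an error bound with constant $\sigma$ holds. Then the optimal number of rounds for relative accuracy $\varepsilon$ is asymptotic to $\frac{m-2}{2\sigma^2}\log\frac1\varepsilon$ as $\sigma\to0$. For $m=2$, under the same assumptions, a constant relaxation factor already gives $O(\sigma^{-1}\log\frac1\varepsilon)$. The residual barrier also applies to Halpern-type methods with the customary safeguarded inertia.

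**Key Words and Phrases:** System of split generalized mixed equilibrium problems, inertial algorithm, self-adaptive step size, over-relaxation, lower bound, linear regularity.

**2020 Mathematics Subject Classification:** 47J25, 65K15, 47H09, 65F10, 90C60.

## 1. Introduction

Let $H,H_1,\dots,H_m$ be real Hilbert spaces. For each $i$, take a nonempty closed convex set $D_i\subset H_i$, a bifunction $g_i:D_i\times D_i\to\mathbb R$, a mapping $B_i:D_i\to H_i$ and a function $\varphi_i:D_i\to\mathbb R$. Put
$$G_i(u,v)=g_i(u,v)+\langle B_iu,v-u\rangle+\varphi_i(v)-\varphi_i(u).$$
The associated *generalized mixed equilibrium problem* has the solution set
$$E_i=\{u\in D_i: G_i(u,v)\ge0\text{ for all }v\in D_i\}.$$
Given nonzero bounded linear operators $A_i:H\to H_i$, we study the system
$$\text{find }x\in\Omega:=\bigcap_{i=1}^mZ_i,\qquad Z_i:=A_i^{-1}(E_i).\tag{1.1}$$
An equilibrium condition in $H$ itself counts as a constraint with $A_i=I$. Thus a split equilibrium problem has two constraints. When every $G_i$ vanishes, (1.1) is a multiple-sets split feasibility problem.

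Write $T_r^i$ for the resolvent of $G_i$. The self-adaptive rule of López et al. [13] leads to the step
$$U^i_{r,\tau}x=x-\tau\frac{\|v\|^2}{\|A_i^*v\|^2}A_i^*v,\qquad v=(I-T^i_r)A_ix,\tag{1.2}$$
with $U^i_{r,\tau}x=x$ if $v=0$. Alakoya, Taiwo and Mewomo [1] introduced systems of split generalized mixed equilibrium problems, coupled them with multivalued demicontractive mappings $S_i$, and studied the strong convergence of the following method.

**Algorithm 1.1.**
$$\begin{cases}w_n=x_n+\theta_n(x_n-x_{n-1}),\qquad \theta_n\|x_n-x_{n-1}\|\le\epsilon_n,\\ u_n=\beta_{n,0}w_n+\sum_i\beta_{n,i}T^{f_i}_{r_{n,i}}U^i_{s_{n,i},\tau_n}w_n,\\ y_n\in\delta_{n,0}u_n+\sum_i\delta_{n,i}S_iu_n,\\ x_{n+1}=\alpha_nh_n(x_n)+\xi_nx_n+\gamma_ny_n.\end{cases}$$
Here the $T^{f_i}$ are resolvents in $H$, the $h_n$ are contractions, the last three lines are convex combinations, $\sum\alpha_n=\infty$ and $\epsilon_n=o(\alpha_n)$.

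The inertial term is meant to speed up the method, and [1] supports this by a numerical comparison with the non-inertial version. Yet the non-inertial version has many free parameters, and it is only one of many ways to combine the same steps. This raises the following question.

*Can some choice of relaxation factors, weights, orders and averages accelerate the solution of (1.1), or is extrapolation indispensable?*

For two constraints, relaxation is known to be powerful. Young [19] showed that over-relaxation replaces the condition number by its square root for two-colourable positive definite matrices. Fält and Giselsson [8] found the corresponding optimal rate for two subspaces. For two convex sets, averaged Peaceman–Rachford iterates have residual $O(1/n)$; see Davis and Yin [7].

The slow rates known to us concern particular methods. Reich and Zalas [17] proved that the residual exponent $1/2$ is sharp for cyclic projections. He et al. [11] proved tightness of the unaccelerated rates for Polyak's step with a constant factor. Such results leave room for varying parameters, which do accelerate gradient descent on suitable classes [2]. Differences between two and three operators were found by Baillon, Combettes and Cominetti [4] and by Ryu [18], but their obstructions do not concern rates.

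We answer the question for all *averaging schemes*, defined in Section 2. The results are as follows.

1. For $m\ge3$, no averaging scheme improves on the worst-case residual order $n^{-1/2}$. Under an error bound with constant $\sigma$, none improves on the order $\sigma^{-2}$ for the number of rounds. One extrapolation per round gives $n^{-1}$ and $\sigma^{-1}$ on the same examples.
2. If each $A_i$ is a multiple of a coisometry and the limit $r=\infty$ is allowed, we find the exact leading constant in the number of rounds, together with a scheme attaining it. The constant is proportional to $m-2$.
3. For two arbitrary closed convex sets with an error bound, alternating projections with one constant over-relaxation factor attain the order $\sigma^{-1}$.
4. For subspaces, we determine exactly which commutation relations among the projections remove the barrier.

Our lower bound uses a classical object from harmonic analysis: Haagerup's kernel on a tree [10], realized by a deformation of the type introduced by Pytlik and Szwarc [15]. The idea behind it is that two reflections generate an amenable group, whereas three need not. A related square-root threshold appears in the work of Guentner and Kaminker [9]. We prove directly everything that we need about this construction.

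## 2. Preliminaries

Throughout, $m\ge2$ and $\Omega\ne\emptyset$. We write $P_C$ for the metric projection onto $C$ and put $d(x)=\operatorname{dist}(x,\Omega)$.

**Assumption 2.1.** Each $B_i$ is continuous and monotone, each $\varphi_i$ is convex and lower semicontinuous, and for all $u,v,z\in D_i$:

(A1) $g_i(u,u)=0$;

(A2) $g_i(u,v)+g_i(v,u)\le0$;

(A3) $\limsup_{t\downarrow0}g_i(u+t(z-u),v)\le g_i(u,v)$;

(A4) $g_i(u,\cdot)$ is convex and lower semicontinuous.

Then $G_i$ also satisfies (A1)–(A4).

**Lemma 2.2** [5, 6]. *For $r>0$ and $y\in H_i$ there is exactly one $u=T^i_ry\in D_i$ such that*
$$G_i(u,v)+\tfrac1r\langle v-u,u-y\rangle\ge0\quad\text{for all }v\in D_i.$$
*The mapping $T_r^i$ is firmly nonexpansive, and its fixed point set is the closed convex set $E_i$.*

For $u\in D_i$ let $Mu=\{z:G_i(u,v)\ge\langle z,v-u\rangle\text{ for all }v\in D_i\}$. Then $M$ is monotone and $T^i_r=(I+rM)^{-1}$, so $M$ is maximal. The resolvents of a maximal monotone operator with a zero converge strongly, as $r\to\infty$, to the projection onto its zero set; see [16]. We therefore put $T^i_\infty=P_{E_i}$.

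**Definition 2.3.** The *residual* of (1.1) is
$$\rho(x)=\Big(\sum_{i=1}^m\|A_i\|^{-2}\operatorname{dist}(A_ix,E_i)^2\Big)^{1/2}.$$
The system is *tight* if $A_iA_i^*=\|A_i\|^2I$ for all $i$. It is *$\sigma$-regular at $x_0$* if $\rho(x)\ge\sigma d(x)$ on the closed ball $\mathbb B$ with centre $P_\Omega x_0$ and radius $d(x_0)$.

**Lemma 2.4.** *Let $r\in(0,\infty]$, $\tau\in[0,2]$ and $p\in Z_i$. The step (1.2) is well defined, and*
$$\|U^i_{r,\tau}x-p\|^2\le\|x-p\|^2-\tau(2-\tau)\|A_i\|^{-2}\|v\|^2.\tag{2.1}$$
*For a tight system,*
$$U^i_{\infty,\tau}=(1-\tau)I+\tau P_{Z_i},\qquad \rho(x)^2=\sum_i\operatorname{dist}(x,Z_i)^2.$$

*Proof.* Firm nonexpansiveness gives $\langle A_i^*v,x-p\rangle\ge\|v\|^2$. Hence $A_i^*v\neq0$ if $v\ne0$. Expanding the square shows a decrease of at least $\tau(2-\tau)\|v\|^4/\|A_i^*v\|^2$, which proves (2.1).

In the tight case, $U^i_{r,\tau}x=x-\tau\|A_i\|^{-2}A_i^*v$. For $r=\infty$ and $\tau=1$, the operator $A_i$ sends this point to $P_{E_i}A_ix$, so the point lies in $Z_i$. Its distance from $x$ is $\|v\|/\|A_i\|$, and no point of $Z_i$ can be closer. ∎

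**Definition 2.5.** For $S\subset H$ put $K_0(S)=\operatorname{conv}S$ and
$$K_{n+1}(S)=\operatorname{conv}\{U^i_{r,\tau}x:\ x\in K_n(S),\ 1\le i\le m,\ 0<r\le\infty,\ 0\le\tau\le2\}.$$
Write $K_n=K_n(\{x_0\})$. An *averaging scheme* is any procedure whose output after $n$ rounds belongs to $K_n$.

The sets $K_n$ increase, and they lie in $\mathbb B$ by (2.1). A round may contain arbitrarily many parallel evaluations, and all choices may depend on the entire problem. The class includes:

- Mann and Ishikawa iterations, and Halpern iterations anchored at $x_0$;
- cyclic, greedy, random, parallel and string-averaging methods;
- Douglas–Rachford iterations for pairs of constraints, and their products and averages;
- the usual steps of size at most $2/\|A_i\|^2$, which are special cases of (1.2).

For tight systems the steps are nonexpansive and converge pointwise as $r\to\infty$. Thus every point of $K_n$ is a limit of points obtained with finite resolvent parameters.

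**Definition 2.6.** Let
$$\mathcal E_m(n)=\sup\ \inf_{x\in K_n}\frac{\rho(x)^2}{d(x_0)^2},$$
where the supremum runs over all tight systems of $m$ constraints and all $x_0\notin\Omega$. Let $N_m(\sigma,\varepsilon)$ be the least $n$ such that, for every tight system of $m$ constraints that is $\sigma$-regular at $x_0$, some $x\in K_n$ satisfies $d(x)\le\varepsilon d(x_0)$.

**Lemma 2.7** [14]. *Suppose that $t_n\ge0$ and $t_{n+1}\le(1-\alpha_n)t_n+\epsilon_n$, where $\alpha_n\in(0,1)$, $\sum\alpha_n=\infty$ and $\epsilon_n=o(\alpha_n)$. Then $t_n\to0$.*

## 3. Main results

We begin with the method that supplies the upper bounds. Let the system be tight, and fix $\theta,\eta\in[0,1]$ and an integer $k\ge1$.

**Algorithm 3.1.**

**Step 0.** Choose $x_0\in H$ and put $n=0$.

**Step 1.** Put $z_i^0=x_n$ for $1\le i\le m$.

**Step 2.** For $j=0,\dots,k-1$, compute
$$y_i^j=U^i_{\infty,2}z_i^j,\qquad \bar y^j=\frac1m\sum_iy_i^j,\qquad z_i^{j+1}=\bar y^j+\theta(\bar y^j-y_i^j).$$

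**Step 3.** Compute
$$a_n=\frac1{2mk}\sum_{j=0}^{k-1}\sum_{i=1}^m(z_i^j+y_i^j),\qquad x_{n+1}=(1-\eta)\bar y^{k-1}+\eta a_n.$$
Increase $n$ by one and go to Step 1.

**Remark 3.2.** One pass takes $k$ rounds and uses no operator norm. For $\theta=1/(m-1)$,
$$z_i^{j+1}=\frac1{m-1}\sum_{l\ne i}y_l^j,$$
so the method is an averaging scheme. Larger values of $\theta$ give $y_i^j$ a negative weight. For $\theta=1$ we have the Peaceman–Rachford method [12] in the product space, with averaging and restarts. Its fast rate is of a known type [3, 7] and is included for comparison.

Our principal result is the following.

**Theorem 3.3.** *Let Assumption 2.1 hold, let $n\ge1$, and fix $\varepsilon\in(0,1)$. For tight systems, with $r=\infty$ allowed, the following statements hold.*

(i) *If $m\ge3$, then*
$$N_m(\sigma,\varepsilon)=(1+o(1))\,\frac{m-2}{2\sigma^2}\log\frac1\varepsilon\qquad(\sigma\to0).$$

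(ii) *If $m\ge3$, then*
$$\frac{m-2-\frac1{2n}}{e\,(4n+2)}\le\mathcal E_m(n)\le\frac{(m-2)n+2}{4n^2}.$$

(iii) *For two constraints,*
$$\mathcal E_2(n)\le\frac1{2n^2},\qquad N_2(\sigma,\varepsilon)\le\lceil1/\sigma\rceil\,\lceil2\log_3(1/\varepsilon)\rceil.$$

(iv) *For every $m$, Algorithm 3.1 with $\theta=1$ and $k=n$ gives $\rho(a_0)^2\le m\,d(x_0)^2/(4n^2)$. Under $\sigma$-regularity, with $\theta=1$ and suitable $k,\eta$ depending only on $m,\sigma$, it reduces $d$ by the factor $\varepsilon$ within $\lceil\sqrt m/\sigma\rceil\lceil2\log_5(1/\varepsilon)\rceil$ rounds.*

*The lower bounds in (i) and (ii) hold already when $A_i=I$, $G_i=0$ and the $D_i$ are closed linear subspaces.*

The proof rests on four lemmas. The first two concern Algorithm 3.1. Put
$$c=\frac m{4k^2}\Big(1+(k-1)\frac{1-\theta}{1+\theta}\Big).\tag{3.1}$$

**Lemma 3.4.** *For every $p\in\Omega$, the points $a_n$ and $\bar y^{k-1}$ are within $\|x_n-p\|$ of $p$, and*
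$$\rho(a_n)^2\le c\,\big(\|x_n-p\|^2-\|\bar y^{k-1}-p\|^2\big).\tag{3.2}$$

*Proof.* We work in $H^m$ and write $x\mathbf 1=(x,\dots,x)$. The vector $v^j=y^j-\bar y^j\mathbf1$ is orthogonal to the diagonal, and $z^{j+1}=\bar y^j\mathbf 1-\theta v^j$. Lemma 2.4 and orthogonality give
$$\begin{aligned}\|y^j-p\mathbf1\|^2&\le\|z^j-p\mathbf1\|^2,\\ \|z^{j+1}-p\mathbf1\|^2&=\|y^j-p\mathbf1\|^2-(1-\theta^2)\|v^j\|^2,\\ m\|\bar y^{k-1}-p\|^2&=\|y^{k-1}-p\mathbf1\|^2-\|v^{k-1}\|^2.\end{aligned}$$
In particular, all $y^j$ and $z^j$ are within $\sqrt m\|x_n-p\|$ of $p\mathbf 1$, which proves the first assertion. Summation gives
$$(1-\theta^2)\sum_{j<k-1}\|v^j\|^2+\|v^{k-1}\|^2\le m\big(\|x_n-p\|^2-\|\bar y^{k-1}-p\|^2\big).\tag{3.3}$$

Since $(z_i^j+y_i^j)/2=P_{Z_i}z_i^j$, the vector $b=\frac1{2k}\sum_{j<k}(z^j+y^j)$ lies in $Z_1\times\dots\times Z_m$. Its diagonal component is $a_n\mathbf 1$, and
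$$b-a_n\mathbf1=\frac1{2k}\Big((1-\theta)\sum_{j<k-1}v^j+v^{k-1}\Big).$$
Now $\rho(a_n)\le\|b-a_n\mathbf1\|$. Write $1-\theta=\sqrt{\frac{1-\theta}{1+\theta}}\sqrt{1-\theta^2}$. The Cauchy–Schwarz inequality and (3.3) then yield (3.2). ∎

**Lemma 3.5.** *If the system is $\sigma$-regular at $x_0$ and $\eta=\sigma^2/(c+\sigma^2)$, then*
$$d(x_{n+1})^2\le(1+\sigma^2/c)^{-1}d(x_n)^2,\tag{3.4}$$
*and $\{x_n\}$ converges strongly to a point of $\Omega$.*

*Proof.* By Lemma 3.4, all $x_n$ and $a_n$ lie in $\mathbb B$. Taking $p=P_\Omega x_n$ in (3.2), we get
$$d(\bar y^{k-1})^2\le d(x_n)^2-(\sigma^2/c)\,d(a_n)^2.$$
The function $d^2$ is convex and $(1-\eta)\sigma^2/c=\eta$. Hence $d(x_{n+1})^2\le(1-\eta)d(x_n)^2$, which is (3.4). Distances to points of $\Omega$ do not increase, so $\|x_l-x_n\|\le2d(x_n)$ for $l\ge n$. This proves convergence. ∎

We next construct the difficult system. Let $m\ge3$, $q=m-1$ and $1/q<\zeta<1$. Put
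$$s=\sqrt{1-\zeta^2},\qquad \sigma_\zeta^2=\tfrac12(1-\zeta)(q-\zeta^{-1})>0.\tag{3.5}$$
Let $V$ be the set of finite words in the letters $1,\dots,m$ in which adjacent letters differ. It includes the empty word $o$. Let $H=\ell^2(V)$, with standard basis $(\delta_\omega)$.

For each letter $i$, the set $V$ is partitioned into the pairs $\{\omega,i\omega\}$, where $\omega$ does not begin with $i$. Define
$$R_i\delta_o=\zeta\delta_o+s\delta_i,\qquad R_i\delta_i=s\delta_o-\zeta\delta_i,$$
and let $R_i$ exchange $\delta_\omega$ and $\delta_{i\omega}$ on every other pair. Each $R_i$ is a self-adjoint involution. Take
$$A_i=I,\qquad G_i=0,\qquad D_i=Z_i=\ker(I-R_i),\qquad x_0=\delta_o.\tag{3.6}$$
For every $r$ we then have
$$U^i_{r,\tau}=\big(1-\tfrac\tau2\big)I+\tfrac\tau2R_i.\tag{3.7}$$

**Lemma 3.6.** *System (3.6) satisfies $\rho(x)\ge\sigma_\zeta\|x\|$ for all $x\in H$. In particular, $\Omega=\{0\}$ and $d(x_0)=1$.*

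*Proof.* By definition,
$$\sum_i\langle R_ix,x\rangle=m\zeta x_o^2+\sum_i(2sx_ox_i-\zeta x_i^2)+\sum_{\omega\ne o}\ \sum_{i:\,i\omega\in V}2x_\omega x_{i\omega}.$$
Apply the inequalities
$$2sx_ox_i\le\frac{s^2}{m\zeta}x_o^2+m\zeta x_i^2,\qquad 2x_\omega x_{i\omega}\le\frac1{q\zeta}x_\omega^2+q\zeta x_{i\omega}^2.$$
Every nonempty word has $q$ extensions $i\omega$. Every word of length at least two is an extension of exactly one nonempty word. The resulting coefficients of the squares are therefore:

- $m\zeta+s^2/\zeta$ at the empty word;
- $-\zeta+m\zeta+1/\zeta$ at words of length one;
- $q\zeta+1/\zeta$ at longer words.

All three equal $q\zeta+1/\zeta$. Since $I-P_{Z_i}=(I-R_i)/2$,
$$\rho(x)^2=\frac12\Big(m\|x\|^2-\sum_i\langle R_ix,x\rangle\Big)\ge\frac{m-q\zeta-\zeta^{-1}}2\|x\|^2=\sigma_\zeta^2\|x\|^2.\qquad∎$$

**Lemma 3.7.** *For system (3.6), every $x\in K_n$ satisfies*
$$d(x)\ge\zeta^n,\qquad\rho(x)\ge\sigma_\zeta\zeta^n.$$

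*Proof.* For $\omega=i_1\cdots i_l$ define
$$\xi_\omega=\zeta^l\delta_o+s\sum_{j=1}^l\zeta^{l-j}\delta_{i_1\cdots i_j},\qquad\xi_o=\delta_o.$$
If $\omega$ does not begin with $i$, then
$$R_i\xi_\omega=\zeta^l(\zeta\delta_o+s\delta_i)+s\sum_{j=1}^l\zeta^{l-j}\delta_{ii_1\cdots i_j}=\xi_{i\omega}.$$
Since $R_i^2=I$, also $R_i\xi_{i\omega}=\xi_\omega$. Thus each $R_i$ permutes the vectors $\xi_\omega$ and changes the length of the word by one. By (3.7) and induction,
$$K_n\subset\operatorname{conv}\{\xi_\omega:|\omega|\le n\}.$$
Every vector in this convex hull has $o$-coordinate at least $\zeta^n$. Both assertions now follow from Lemma 3.6. ∎

*Proof of Theorem 3.3.* For $\theta=1/(m-1)$, Algorithm 3.1 is an averaging scheme and (3.1) becomes
$$c=\frac{(m-2)k+2}{4k^2}.\tag{3.8}$$

(i) Every sufficiently small $\sigma$ equals $\sigma_\zeta$ for some $\zeta$ near $1$. By (3.5), $\log(1/\zeta)\sim2\sigma^2/(m-2)$ as $\sigma\to0$. Lemma 3.7 gives
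$$N_m(\sigma,\varepsilon)\ge\frac{\log(1/\varepsilon)}{\log(1/\zeta)}.$$
Conversely, take $k=\lceil1/\sigma\rceil$. Then $\sigma^2/c\sim4k\sigma^2/(m-2)\to0$, and Lemma 3.5 gives
$$N_m(\sigma,\varepsilon)\le k\Big\lceil\frac{2\log(1/\varepsilon)}{\log(1+\sigma^2/c)}\Big\rceil\sim\frac{m-2}{2\sigma^2}\log\frac1\varepsilon.\tag{3.9}$$

(ii) The upper bound follows from (3.2) and (3.8) with $k=n$. For the lower bound, take $\zeta=2n/(2n+1)$. Then
$$\sigma_\zeta^2=\frac{m-2-\frac1{2n}}{4n+2},\qquad\zeta^{2n}\ge e^{-1},\tag{3.10}$$
and Lemma 3.7 applies.

(iii) Here $c=1/(2k^2)$. Use (3.2) with $k=n$. Then use (3.4) with $k=\lceil1/\sigma\rceil$, for which $1+\sigma^2/c\ge3$.

(iv) For $\theta=1$ we have $c=m/(4k^2)$. Use (3.2), and then (3.4) with $k=\lceil\sqrt m/\sigma\rceil$, for which $1+\sigma^2/c\ge5$. ∎

**Remark 3.8.** For a prescribed $n\ge1$ the example can be made finite-dimensional. Keep the words of length at most $n$, and put $R_i\delta_\omega=-\delta_\omega$ whenever the partner $i\omega$ has been removed. This only lowers the coefficients in Lemma 3.6 and leaves the first $n$ rounds unchanged. The dimension is exponential in $n$.

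We now draw some consequences. Tightness is not needed for the order of the optimal rates.

**Corollary 3.9.** *Fix $m\ge3$ and allow arbitrary nonzero bounded $A_i$. The best worst-case residual of averaging schemes has order $d(x_0)/\sqrt n$. Under $\sigma$-regularity and for fixed $\varepsilon\in(0,1)$, the optimal number of rounds has order $\sigma^{-2}\log(1/\varepsilon)$ as $\sigma\to0$.*

*Proof.* The lower bounds have been proved. For $x_{j+1}=\frac1m\sum_iU^i_{\infty,1}x_j$, inequality (2.1) gives
$$d(x_{j+1})^2\le d(x_j)^2-\rho(x_j)^2/m.$$
Hence $\min_{j\le n}\rho(x_j)^2\le m\,d(x_0)^2/(n+1)$. Under regularity, $d(x_n)^2\le(1-\sigma^2/m)^nd(x_0)^2$. ∎

A single system excludes every improvement of the exponent.

**Corollary 3.10.** *There are three closed subspaces of a separable Hilbert space, a unit vector $x_0$ and a constant $c_0>0$ such that*
$$\rho(x)\ge\frac{c_0}{\sqrt n\,\log n}\qquad\text{for all }n\ge2\text{ and }x\in K_n.$$

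*Proof.* For $j\ge1$ take the three-subspace system in (3.10), with $2^j$ in place of $n$. Form the orthogonal sum of these systems, and let the $j$th component of $x_0$ be $\delta_o/\sqrt{j(j+1)}$. The steps (3.7) act linearly on each summand. For $j=\lceil\log_2n\rceil$ we have $n\le2^j<2n$, so that summand alone gives
$$\rho(x)^2\ge\frac1{j(j+1)}\cdot\frac{3/4}{e(8n+2)}.\qquad∎$$

The safeguard in Algorithm 1.1 is too restrictive to overcome the barrier.

**Corollary 3.11.** *Fix $m\ge3$, an integer $\ell\ge1$, and sequences $\alpha_n\in(0,1)$ and $\epsilon_n\ge0$ with $\sum\alpha_n=\infty$ and $\epsilon_n=o(\alpha_n)$. Consider sequences satisfying*
$$x_1=x_0,\qquad\|w_n-x_n\|\le\epsilon_n,\qquad x_{n+1}\in\alpha_nx_0+(1-\alpha_n)K_\ell(\{x_n,w_n\}).$$
*For each $n$ there is a system of $m$ subspaces with $d(x_0)=1$ on which every such sequence has*
$$\rho(x_{n+1})^2\ge(1-o(1))\frac{m-2}{4e\ell n}.$$
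*The term $o(1)$ tends to zero as $n\to\infty$ and depends only on the fixed data.*

*Proof.* Use (3.10) with $\ell n$ in place of $n$. The steps (3.7) are nonexpansive and the sets $K_j$ are convex. Induction therefore gives $\operatorname{dist}(x_{j+1},K_{\ell j})\le t_{j+1}$, where
$$t_1=0,\qquad t_{j+1}=(1-\alpha_j)(t_j+\epsilon_j).$$
These numbers do not depend on the system, and they tend to zero by Lemma 2.7. Lemmas 3.6 and 3.7 give $\rho(x_{n+1})\ge\sigma_\zeta(e^{-1/2}-t_{n+1})$. ∎

With $\ell=1$, this covers Algorithm 1.1 for $h_n\equiv x_0=x_1$ and $T^{f_i}=S_i=I$. It does so even if every constraint receives its own adaptively chosen factor in $[0,2]$.

Theorem 3.3(iii) uses stored iterates. The next result shows that two constraints can be accelerated without them. In order of magnitude, it extends the subspace rate of [8] to arbitrary convex sets.

**Theorem 3.12.** *Let a tight system with $m=2$ be $\sigma$-regular at $x_0$. Choose an integer $k\ge12/\sigma$, put $\tau=2-1/k$, and define*
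$$x_{n+1}=U^2_{\infty,\tau}U^1_{\infty,\tau}x_n.$$
*Then $\{x_n\}$ converges strongly to a point of $\Omega$, and*
$$d(x_{n+k})^2\le\tfrac{399}{400}\,d(x_n)^2\qquad(n\ge0).$$

*Proof.* All iterates and their projections stay in $\mathbb B$, so the following argument for $n=0$ applies to every block of $k$ iterations. Write $D=d(x_0)$, $p=P_\Omega x_0$, and
$$a_j=P_{Z_1}x_j,\quad u_j=x_j-a_j,\quad y_j=x_j-\tau u_j,\quad b_j=P_{Z_2}y_j,\quad v_j=y_j-b_j.$$
Thus $x_{j+1}=y_j-\tau v_j$. Put
$$W^2=\frac1k\sum_{j<k}\big(\|u_j\|^2+\|v_j\|^2\big).$$
Since $\tau\ge1$, Lemma 2.4 gives
$$d(x_k)^2\le\|x_k-p\|^2\le D^2-W^2.\tag{3.11}$$
It remains to obtain a decrease when $W$ is small.

We have $a_j-b_j=u_j+v_j-u_j/k$. Therefore, for $l<k$,
$$s_l:=\sum_{j\le l}(a_j-b_j)=\frac{x_0-x_{l+1}}\tau-\frac1k\sum_{j\le l}u_j.$$
As $\|x_0-x_{l+1}\|\le2D$ and $\|u_j\|\le D$, it follows that $\|s_l\|\le3D$ and $\tau\|s_l\|\le4D$.

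Let $\bar a\in Z_1$ and $\bar b\in Z_2$ be the means of the $a_j$ and the $b_j$ over $j<k$. Regularity gives
$$d(\bar a)\le\frac{\|\bar a-\bar b\|}\sigma\le\frac{3D}{k\sigma}\le\frac D4.\tag{3.12}$$

Next we compare $x_k$ with $\bar a$. Since $a_j\in Z_1$, we have $\|y_l-a_j\|\le\|x_l-a_j\|$. Since $b_j\in Z_2$, we have $\langle v_l,b_j-b_l\rangle\le0$. Consequently
$$\begin{aligned}\|x_{l+1}-a_j\|^2&=\|y_l-a_j\|^2+2\tau\langle v_l,a_j-b_l\rangle-\tau(2-\tau)\|v_l\|^2\\&\le\|x_l-a_j\|^2+2\tau\langle v_l,a_j-b_j\rangle.\end{aligned}$$
Sum over $l=j,\dots,k-1$ and then average over $j<k$. Convexity of the squared norm yields
$$\|x_k-\bar a\|^2\le\frac1k\sum_{j<k}\|u_j\|^2+\frac{2\tau}k\sum_{l<k}\langle v_l,s_l\rangle\le W^2+8DW\le9DW,\tag{3.13}$$
where $W\le D$ follows from (3.11).

If $W\ge D/20$, then (3.11) proves the claim. Otherwise (3.12) and (3.13) give
$$d(x_k)\le\Big(\frac14+\frac3{\sqrt{20}}\Big)D\le0.93D,$$
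which is stronger. Convergence follows as in Lemma 3.5. ∎

Finally, we classify the commutation relations that remove the barrier.

**Theorem 3.13.** *Let $\Gamma$ be a graph on $\{1,\dots,m\}$. Consider the systems with $A_i=I$ and $G_i=0$ in which the $Z_i$ are closed subspaces, and $P_{Z_i},P_{Z_j}$ commute unless $\{i,j\}$ is an edge.*

(i) *If no two edges share a vertex, an averaging scheme attains $\rho=O(d(x_0)/n)$ on all these systems.*

(ii) *Otherwise, the best worst-case residual of averaging schemes has order $d(x_0)/\sqrt n$.*

*The implied constants depend only on $m$.*

*Proof.* (i) For an isolated vertex $J=\{i\}$, put $L_J=P_{Z_i}$. For an edge $J$, let $L_J$ be the map $x_0\mapsto a_0$ of Algorithm 3.1, applied to these two constraints with $\theta=1$. Each $L_J$ is a polynomial in the projections indexed by $J$, so the maps $L_J$ commute. None increases the distance to a point of $\Omega$.

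The point $x=\prod_JL_Jx_0$ lies in $K_{mk}$. Any chosen factor may be applied last. Hence isolated vertices contribute nothing to $\rho(x)$, and Lemma 3.4 gives
$$\sum_{i\in J}\operatorname{dist}(x,Z_i)^2\le\frac{d(x_0)^2}{2k^2}$$
for every edge $J$. This proves (i).

(ii) We may assume that $\{1,2\}$ and $\{1,3\}$ are edges. Start from the four-letter system (3.6), with $\zeta=2n/(2n+1)$, and call its residual $\rho_4$. The letter permutations $(12)(34)$ and $(13)(24)$ induce commuting self-adjoint involutions $S,S'$ of $\ell^2(V)$. As new constraints take the fixed spaces of $R_1,S,S'$, and take the whole space for all further indices. This system is admissible for $\Gamma$.

The maps $S,S'$ permute the vectors $\xi_\omega$ without changing word length. The proof of Lemma 3.7 therefore still gives $\|x\|\ge\zeta^n$ on $K_n$.

Each of the four original reflections equals $gR_1g$ for some $g\in\{I,S,S',SS'\}$. Moreover,
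$$\|x-gR_1gx\|\le\|x-R_1x\|+2\|x-Sx\|+2\|x-S'x\|\le6\rho(x).$$
Hence $\rho_4\le6\rho$. Thus $\Omega=\{0\}$ and $\rho(x)\ge\sigma_\zeta\zeta^n/6$ on $K_n$. The lower bound follows from (3.10), and the upper bound from Corollary 3.9. ∎

**Remark 3.14.** The lower bounds do not cover unsafeguarded inertia, relaxation factors above $2$, hybrid or shrinking projection steps, or general viscosity contractions. Nor do they cover a single self-adaptive step for all the operators stacked together. Each of these can leave $K_n$.

## 4. Applications and numerical example

**4.1. Systems of split convex minimization problems.** Let $\Phi_i:H_i\to\mathbb R$ be continuous and convex. Take $D_i=H_i$ and $G_i(u,v)=\Phi_i(v)-\Phi_i(u)$. Then (1.1) asks that $A_ix$ minimize $\Phi_i$ for every $i$, and $T^i_r=\operatorname{prox}_{r\Phi_i}$.

For $\Phi_i=\frac12\operatorname{dist}(\cdot,Z_i)^2$, with $A_i=I$ and $Z_i$ as in (3.6),
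$$T^i_r=\frac{I+rP_{Z_i}}{1+r}.$$
The sets $K_n$ are therefore the same as before. The lower bounds of Theorem 3.3 thus hold for three convex quadratics with $1$-Lipschitz gradients and a common minimizer.

**4.2. Block over-relaxation.** Take the finite-dimensional system of Remark 3.8 with $m=3$. Let the rows of $C_i$ form an orthonormal basis of $Z_i^\perp$, stack these matrices into $C$, and put $M=CC^{\mathsf T}$. This positive semidefinite matrix has three identity blocks on its diagonal. By Lemma 3.6, its nonzero eigenvalues lie in $[\sigma_\zeta^2,3]$. Their ratio is at most $\kappa:=3/\sigma_\zeta^2$.

A block over-relaxation step for $Mu=0$ replaces $u_i$ by $u_i-\tau(Mu)_i$. On $x=C^{\mathsf T}u$ it acts as (3.7), and $\|x\|^2=u^{\mathsf T}Mu$. Since $C^{\mathsf T}$ is onto, we can start with $x=\delta_o$. By Lemma 3.7, any $n$ block steps, in any order and with any factors in $[0,2]$, leave
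$$(u^{\mathsf T}Mu)^{1/2}\ge\zeta^n=\exp\big(-(6+o(1))\,n/\kappa\big)\qquad(\kappa\to\infty).$$
Young's square-root gain therefore has no worst-case counterpart for consistent semidefinite systems with three blocks. Our matrix is singular, and we make no claim for positive definite matrices.

**4.3. Numerical example.** Let $m=3$ and $\zeta=0.9999$, so that $\sigma=\sigma_\zeta\approx0.0070707$, and let $\varepsilon=10^{-3}$. Table 1 evaluates Lemma 3.7 and the round count obtained from (3.4). Its entries are proved bounds, not results of a simulation.

**Table 1.** Rounds needed for relative accuracy $10^{-3}$.

| System | Method | Rounds |
|---|---|---|
| The three subspaces (3.6) | Any averaging scheme | at least 69,075 |
| Any tight $\sigma$-regular system, $m=3$ | Algorithm 3.1, $\theta=\frac12$, $k=142$ (averaging) | at most 71,142 |
| Any tight $\sigma$-regular system, $m=3$ | Algorithm 3.1, $\theta=1$, $k=245$ (extrapolating) | at most 2,205 |
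| Any tight $\sigma$-regular system, $m=2$ | Algorithm 3.1, $\theta=1$, $k=142$ (averaging) | at most 1,846 |

## References

[1] T.O. Alakoya, A. Taiwo, O.T. Mewomo, *On system of split generalised mixed equilibrium and fixed point problems for multivalued mappings with no prior knowledge of operator norm*, Fixed Point Theory, **23**(2022), 45–74.

[2] J.M. Altschuler, P.A. Parrilo, *Acceleration by random stepsizes: hedging, equalization, and the arcsine stepsize schedule*, arXiv:2412.05790.

[3] D. Applegate, O. Hinder, H. Lu, M. Lubin, *Faster first-order primal-dual methods for linear programming using restarts and sharpness*, Math. Program., **201**(2023), 133–184.

[4] J.-B. Baillon, P.L. Combettes, R. Cominetti, *There is no variational characterization of the cycles in the method of periodic projections*, J. Funct. Anal., **262**(2012), 400–408.

[5] E. Blum, W. Oettli, *From optimization and variational inequalities to equilibrium problems*, Math. Student, **63**(1994), 123–145.

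[6] P.L. Combettes, S.A. Hirstoaga, *Equilibrium programming in Hilbert spaces*, J. Nonlinear Convex Anal., **6**(2005), 117–136.

[7] D. Davis, W. Yin, *Convergence rate analysis of several splitting schemes*, in: Splitting Methods in Communication, Imaging, Science, and Engineering, Springer, 2016, 115–163.

[8] M. Fält, P. Giselsson, *Optimal convergence rates for generalized alternating projections*, Proc. 56th IEEE Conference on Decision and Control, 2017, 2268–2274.

[9] E. Guentner, J. Kaminker, *Exactness and uniform embeddability of discrete groups*, J. London Math. Soc., **70**(2004), 703–718.

[10] U. Haagerup, *An example of a non nuclear C\*-algebra, which has the metric approximation property*, Invent. Math., **50**(1979), 279–293.

[11] C. He, W. Gao, B. Jiang, M. Udell, S. Zhang, *New results on the Polyak stepsize: tight convergence analysis and universal function classes*, arXiv:2512.06231.

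[12] P.-L. Lions, B. Mercier, *Splitting algorithms for the sum of two nonlinear operators*, SIAM J. Numer. Anal., **16**(1979), 964–979.

[13] G. López, V. Martín-Márquez, F. Wang, H.-K. Xu, *Solving the split feasibility problem without prior knowledge of matrix norms*, Inverse Problems, **28**(2012), 085004.

[14] P.-E. Maingé, *Approximation methods for common fixed points of nonexpansive mappings in Hilbert spaces*, J. Math. Anal. Appl., **325**(2007), 469–479.

[15] T. Pytlik, R. Szwarc, *An analytic family of uniformly bounded representations of free groups*, Acta Math., **157**(1986), 287–309.

[16] S. Reich, *Strong convergence theorems for resolvents of accretive operators in Banach spaces*, J. Math. Anal. Appl., **75**(1980), 287–292.

[17] S. Reich, R. Zalas, *Polynomial estimates for the method of cyclic projections in Hilbert spaces*, Numer. Algorithms, **94**(2023), 1217–1242.

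[18] E.K. Ryu, *Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting*, Math. Program., **182**(2020), 233–273.

[19] D. Young, *Iterative methods for solving partial difference equations of elliptic type*, Trans. Amer. Math. Soc., **76**(1954), 92–111.
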